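\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\theoremstyle{plain}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{mainlemma*}{Main Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{The $b$-Gaussian von Neumann algebras are free group factors in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Gamma_b(\HH)$ be the von Neumann algebra of the generalized Gaussian process $\sqrt b\,G_1+\sqrt{1-b}\,G_0$, the free sum of the classical and the free Gaussian field. M.~Bo\.zejko and W.~Bo\.zejko asked whether these algebras are isomorphic for $0<b<1$. We prove that $\Gamma_b(\R^n)\cong L(\FF_n)$ whenever $n\ge3$ and $400/(n+398)\le b<1$. Hence any two parameters in $(0,1)$ give isomorphic algebras in all sufficiently large dimensions.

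More generally, let $X_1,\dots,X_n$ be commuting square integrable self-adjoint variables with joint law $\mu$, and let $S_1,\dots,S_n$ be a semicircular system free from them. If $\eps>0$ and $\eps^2\int|x-y|^{-2}d\mu(y)\le1/400$ for almost all $x$, then the variables $X_i+\eps S_i$ generate $L(\FF_n)$. The isomorphism is a limit of products of conditional expectations.
\end{abstract}

\noindent{\it MSC:} primary 46L54; secondary 46L10\\

\noindent{\bf Keywords:} Generalized Gaussian processes; Free group factors; Semicircular perturbations; Divided differences; Spectral gap

\section{Introduction}

We study the von Neumann algebras $\Gamma_b(\HH)$ of the $b$-Gaussian process constructed in \cite{B-B}, which is the free Gaussian field for $b=0$ and the classical one for $b=1$. Problem~6 of that paper asks whether the algebras with $0<b<1$ are isomorphic. We show that
$$
\Gamma_b(\R^n)\cong L(\FF_n)\qquad\mbox{for }n\ge3\mbox{ and }\frac{400}{n+398}\le b<1 .
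$$
This range reaches the commutative end of the scale, and it fills $(0,1)$ as $n\to\infty$. The case $n=2$, and smaller $b$ in finite dimension, are not settled here.

The result comes from a theorem on semicircular perturbations $X+\eps S$ of a commuting tuple $X$ whose law has bounded Riesz potential $\int|x-y|^{-2}d\mu(y)$. As $\eps\to0$, the algebras $W^*(X+\eps S)$ do not shrink to $W^*(X)$. They tend to the algebra generated by $X$ and by the part of $S$ normal to the unitary orbit of $X$, which is a free group factor. A spectral gap allows us to carry this factor back to small positive $\eps$.

The plan is as follows. Section~2 contains definitions, earlier results and a Fock space model. In Section~3 we introduce the spaces of divided differences and prove the spectral gap. In Section~4 we construct the parallel transport between these spaces. The main theorem is in Section~5, and its Main Lemma identifies the spaces of divided differences with $L^2(W^*(X+\eps S))$ for small $\eps$. Section~6 returns to the algebras $\Gamma_b(\HH)$, and Section~7 lists what remains open.

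\section{Definitions and remarks on $b$-Gaussian processes}

\begin{definition}[\cite{B-B}]
Let $G_1$ and $G_0$ be the classical and the free Gaussian field over a real Hilbert space $\HH$, free from each other with respect to a trace $\tau$. The $b$-Gaussian process is $Y_b(f)=\sqrt b\,G_1(f)+\sqrt{1-b}\,G_0(f)$. The spectral projections of the operators $Y_b(f)$, $f\in\HH$, generate the von Neumann algebra $\Gamma_b(\HH)$.
\end{definition}

By the main theorem of \cite{B-B}, this is the generalized Gaussian process with weight $b^{H(V)}$, where $H(V)$ counts the blocks of the pair-partition $V$ which cross another block. For $b=1/2$ the law of $Y_b(f)$ is a dilation of the limit law of Markov random matrices \cite{B-D-J}.

For a bounded tuple $X$ of length at least two and a semicircular system $S$ free from it, $W^*(X+\eps S)$ is known to be a factor without property $\Gamma$ (Dabrowski \cite{Da}), prime and without Cartan subalgebras (Dabrowski and Ioana \cite{D-I}). Isomorphisms with free group factors were obtained by free transport for small perturbations of the semicircular law \cite{G-S} and for suitable convex potentials \cite{D-G-S}. For $q$-Gaussian algebras, \cite{G-S} gives a range of $q$ around $0$ which shrinks as the dimension grows, and in infinite dimension these algebras are pairwise non-isomorphic \cite{D-Y}. We know of no earlier isomorphism theorem for small perturbations of several commuting variables with a continuous law.

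\begin{definition}
Let $\mu$ be a probability measure on $\R^n$ with finite second moments, $A=L^\infty(\mu)$, and let $X_1,\dots,X_n$ be the coordinate functions. Let $M=A*W^*(S_1,\dots,S_n)$, where the $S_i$ are free standard semicircular elements. For $\eps>0$ put
$$
Y_i=X_i+\eps S_i,\qquad N_\eps=W^*(Y_1,\dots,Y_n)\subset M,
$$
and define
$$
\kappa=\mathop{\mu\mbox{\rm -ess\,sup}}_{x}\int\frac{d\mu(y)}{|x-y|^2}\in(0,\infty].
$$
\end{definition}

If $\kappa<\infty$, then $\mu$ has no atoms. For $n\ge3$ every measure with bounded density has $\kappa<\infty$. For the standard Gaussian measure, the formula $|x-y|^{-2}=\int_0^\infty e^{-s|x-y|^2}ds$ gives
$$
\int\frac{d\mu(y)}{|x-y|^2}=\int_0^\infty(1+2s)^{-n/2}e^{-s|x|^2/(1+2s)}\,ds .
$$
So in the Gaussian case, for $n\ge3$ and $0<b<1$,
\begin{equation}\label{gauss}
\kappa=\frac1{n-2},\qquad \Gamma_b(\R^n)=N_\eps\quad\mbox{with}\quad\eps^2=\frac{1-b}b .
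\end{equation}

\medskip
\noindent{\bf The Fock space.} Put
$$
\F=\bigoplus_{k\ge0}\F_k,\qquad \F_k=L^2\big(\mu^{\otimes(k+1)};(\C^n)^{\otimes k}\big).
$$
We picture $f(x_0,\dots,x_k)$ as a string with \emph{sites} $0,\dots,k$ and \emph{bonds} $0,\dots,k-1$. The bond $j$ joins the sites $j$ and $j+1$ and carries one copy of $\C^n$. A dot denotes the \emph{bilinear} product of $\C^n$, or contraction of a bond by this product. We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_\infty$ for operator norms. The \emph{concatenation} of strings is
$$
(f\odot h)(x_0,\dots,x_{k+m})=f(x_0,\dots,x_k)\otimes h(x_k,\dots,x_{k+m}).
$$
For $f\in\F_k$ put
$$
[f]=\max_{0\le j\le k}\ \mathop{\rm ess\,sup}_{x_j}\Big(\int|f|^2\prod_{i\ne j}d\mu(x_i)\Big)^{1/2}.
$$
Then $[f\odot h]\le[f][h]$, and both $\|f\odot h\|$ and $\|h\odot f\|$ are at most $[f]\,\|h\|$.

Let $A$ act by multiplication in $x_0$. Regard $v\in\C^n$ as a constant element of $\F_1$, and put $\ell(v)f=v\odot f$ and $\ell_i=\ell(e_i)$. Then $\ell_i^*a\ell_j=\delta_{ij}\tau(a)$ for $a\in A$.

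\medskip
\noindent Facts:
\begin{enumerate}
\item[($\alpha$)] With $S_i=\ell_i+\ell_i^*$ we have $\F=L^2(M)$, with trace vector $1\in\F_0$ (see \cite{Sh1}). The right action of $A$ is multiplication in the last variable.
\item[($\beta$)] If $f\in\F_k$ and $[f]<\infty$, then $f\in M$ and $\|f\|_\infty\le(k+1)[f]$. The product $fh$ is the sum of $f\odot h$ and of $k$ terms, in each of which the last bond of $f$ is contracted with the first bond of $h$.
\end{enumerate}

Fact ($\beta$) is a Haagerup type inequality as in \cite{Boz,Buch}, and we recall the reason. For an \emph{elementary} string $f=a_0\odot v_1\odot a_1\odot\dots\odot v_k\odot a_k$ with $a_j\in A$, induction on $k$ gives the Wick formula
$$
f=\sum_{j=0}^k a_0\ell(v_1)a_1\cdots\ell(v_j)\,a_j\,\ell(\bar v_{j+1})^*a_{j+1}\cdots\ell(\bar v_k)^*a_k .
$$
Its $j$-th term sends $h$ to
$$
\int f(x_0,\dots,x_j,y_{k-j-1},\dots,y_0)\,h(y_0,\dots,y_{k-j-1},x_j,\dots)\prod_i d\mu(y_i),
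$$
with the $k-j$ common bonds contracted. For elementary $h$ this formula extends by continuity to all $f\in\F_k$. The Cauchy--Schwarz inequality at fixed $x_j$ bounds each term, as an operator in $h$, by $[f]$. So $f$ is a bounded vector.

\section{The spaces $K_\eps$ of divided differences and the spectral gap}

\begin{definition}
For $\eps\ge0$ let $K_\eps$ be the closed subspace of all $f=(f_k)\in\F$ such that, for every $k$ and every bond of $f_{k+1}$, with endpoints $x,y$,
\begin{equation}\label{K}
(x-y)\cdot f_{k+1}(\dots,x,y,\dots)=\eps\big(f_k(\dots,x,\dots)-f_k(\dots,y,\dots)\big)
\end{equation}
almost everywhere. Let $P_\eps$ be the orthogonal projection onto $K_\eps$.
\end{definition}

These are the relations between the iterated free difference quotients \cite{V} of a polynomial, evaluated at commuting points.

\begin{proposition}\label{incl}
For every $\mu$ and every $\eps>0$ we have $L^2(N_\eps)\subset K_\eps$.
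\end{proposition}

\begin{proof}
The relations (\ref{K}) are preserved by $\ell_i^*$. They are also preserved by concatenation. This is clear for the terms in which the two strings are joined away from the given bond. The two terms in which they are joined at $x$ or at $y$ combine by
$$
f(x)\otimes\big(h(x)-h(y)\big)+\big(f(x)-f(y)\big)\otimes h(y)=f(x)\otimes h(x)-f(y)\otimes h(y).
$$
Let $|{\rm Im}\,z|>2\eps$. The operator $(z-X_i-\eps\ell_i)^{-1}$ has norm less than $1/\eps$. It is concatenation by the sequence
$$
\rho_k=\eps^k\prod_{j=0}^k(z-e_i\cdot x_j)^{-1}\,e_i^{\otimes k},
$$
which satisfies (\ref{K}). By the Neumann series in $\eps\ell_i^*$, the resolvent $(z-Y_i)^{-1}$ preserves $K_\eps$. These resolvents form a self-adjoint set generating $N_\eps$, and $1\in K_\eps$.
\end{proof}

From now until the end of Section~5 we assume $\kappa<\infty$.

\begin{proposition}\label{zero}
There is a subalgebra $A\subset N_\perp\subset M$ such that $K_0=L^2(N_\perp)$ and $N_\perp\cong L(\FF_n)$.
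\end{proposition}

\begin{proof}
For $x\ne y$ choose, in a Borel way, an orthonormal basis $\nu_r(x,y)$, $1\le r\le n-1$, of $(x-y)^\perp\subset\R^n$, with $\nu_r(x,y)=\nu_r(y,x)$. By ($\beta$), $\nu_r\in M$. Let $\F'$ be the Fock space built with $\C^{n-1}$ in place of $\C^n$. Replacing $e_r$ on each bond $j$ by $\nu_r(x_j,x_{j+1})$ gives a unitary $\F'\to K_0$. It fixes $1$ and commutes with $A$. By the formula for products in Section~2, it intertwines $S_r$ with $\nu_r$. So $N_\perp=W^*(A,\nu_1,\dots,\nu_{n-1})$ has $L^2(N_\perp)=K_0$, and it is isomorphic to $A*L(\FF_{n-1})$. Since $A$ is diffuse, this is $L(\FF_n)$.
\end{proof}

We now write (\ref{K}) as the vanishing of a gradient. We allow \emph{cut} bonds, which carry $\C$ in place of $\C^n$. Define
$$
c_jf=\frac{x_j-x_{j+1}}{|x_j-x_{j+1}|}\cdot f,\qquad
(d_jf)(\dots,x_j,x_{j+1},\dots)=\frac{f(\dots,x_j,\dots)-f(\dots,x_{j+1},\dots)}{|x_j-x_{j+1}|}.
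$$
Thus $c_j$ contracts the bond $j$ and makes it a cut, while $d_j$ splits the site $j$ into two sites joined by a cut. The operator $c_j^*$ is an isometry. The kernel $|x-y|^{-2}$ is positive definite, being a mixture of Gaussian kernels, so
$$
\iint\frac{|f(x)-f(y)|^2}{|x-y|^2}\,d\mu(x)d\mu(y)\le2\kappa\|f\|^2,\qquad\mbox{i.e.}\quad\|d_j\|_\infty\le\sqrt{2\kappa}.
$$
Put
$$
\nabla_\eps f=\big(c_jf_m-\eps\,d_jf_{m-1}\big)_{0\le j<m},\qquad df=(d_jf_{m-1})_{0\le j<m},
$$
with the Hilbert direct sum norm. Then $f\in K_\eps$ if and only if $\nabla_\eps f=0$. Let $\Lambda$ be the number of sites, $\Lambda=k+1$ on $\F_k$, and let $\E(f)=\|\Lambda^{1/2}f\|$. Then
\begin{equation}\label{dbound}
\|df\|\le\sqrt{2\kappa}\,\E(f),\qquad\|\nabla_0f\|\le\E(f).
\end{equation}
Finally put $\eps_*=\frac3{40}\kappa^{-1/2}$.

\begin{theorem}\label{gap}
If $0\le\eps\le\eps_*$ and $\E(f)<\infty$, then $\|f-P_\eps f\|\le3\|\nabla_\eps f\|$.
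\end{theorem}

The perturbation $\eps d$ grows with the length of the string, so it is not small in norm. We compare the square of $\nabla_\eps^*\nabla_\eps$ with the operator itself, as in Bochner's method and in Knabe's argument for spin chains \cite{Kn}. Only neighbouring sites and bonds then produce errors.

\begin{proof}
Write $\eta=\eps\sqrt\kappa$. Let $f$ have finitely many nonzero components, and let $u=(u_{m,j})=\nabla_\eps f$. For $0\le i<j<m$ define strings with cuts at the bonds $i$ and $j$:
$$
R_{m,i,j}=c_ju_{m,i}-\eps\,d_ju_{m-1,i},\qquad L_{m,i,j}=c_iu_{m,j}-\eps\,d_iu_{m-1,j-1}.
$$

\emph{Step 1: $\|R-L\|\le2\eta\|u\|$.} If $j>i+1$, the two cuts are made by commuting operations: $c_jc_i=c_ic_j$, $d_jc_i=c_id_j$, $c_jd_i=d_ic_{j-1}$ and $d_jd_i=d_id_{j-1}$. Hence $R_{m,i,j}=L_{m,i,j}$.

Let $j=i+1$, and call the three sites involved $x,y,z$. We suppress the other variables and mark a cut by a bar. With $p=|x-y|$ and $q=|y-z|$,
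\begin{align*}
R&=q^{-1}\big[(y-z)\cdot u(x|y,z)-\eps u(x|y)+\eps u(x|z)\big],\\
L&=p^{-1}\big[(x-y)\cdot u(x,y|z)-\eps u(x|z)+\eps u(y|z)\big].
\end{align*}
Insert the definition of $u$ in the first term of each bracket. The terms with $f(x,y,z)$ cancel, and
\begin{align*}
p\,(y-z)\cdot u(x|y,z)&-q\,(x-y)\cdot u(x,y|z)\\
&=\eps\big[(x-y)\cdot f(x,y)+(y-z)\cdot f(y,z)-(x-z)\cdot f(x,z)\big]\\
&=\eps\big[p\,u(x|y)+q\,u(y|z)-|x-z|\,u(x|z)\big].
\end{align*}
In the last line the terms $f(x),f(y),f(z)$ cancel. Therefore
$$
R-L=\eps\,\frac{p+q-|x-z|}{pq}\,u(x|z).
$$
By the triangle inequality the fraction lies between $0$ and $2/|x-y|$. Integrating over $y$ gives $\|R_{m,i,i+1}-L_{m,i,i+1}\|\le2\eta\|u_{m-1,i}\|$, which proves Step~1.

\emph{Step 2: $\|\nabla_\eps^*u\|^2\ge\frac19\|u\|^2$.} We have
$$
(\nabla_\eps^*u)_k=\sum_{j<k}c_j^*u_{k,j}-\eps\sum_{j\le k}d_j^*u_{k+1,j},
$$
with one summand for each bond and one for each site. Expand the square. The diagonal terms give at least $\|u\|^2$. The other terms give $2\,{\rm Re}\,\Sigma$, where each pair is ordered from left to right:
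\begin{align*}
\Sigma=\sum_{0\le i<j<m}\Big[&\langle c_i^*u_{m,i},c_j^*u_{m,j}\rangle-\eps\langle c_i^*u_{m-1,i},d_j^*u_{m,j}\rangle-\eps\langle d_i^*u_{m,i},c_{j-1}^*u_{m-1,j-1}\rangle\\
&+\eps^2\,1_{\{j>i+1\}}\langle d_i^*u_{m-1,i},d_{j-1}^*u_{m-1,j-1}\rangle\Big].
\end{align*}
On the other hand,
\begin{align*}
\langle R,L\rangle=\sum_{0\le i<j<m}\Big[&\langle c_ju_{m,i},c_iu_{m,j}\rangle-\eps\langle d_ju_{m-1,i},c_iu_{m,j}\rangle-\eps\langle c_ju_{m,i},d_iu_{m-1,j-1}\rangle\\
&+\eps^2\langle d_ju_{m-1,i},d_iu_{m-1,j-1}\rangle\Big].
\end{align*}
The first terms of the two brackets always agree, because $c_i$ and $c_j$ act pointwise on different bonds. For $j>i+1$ the other terms agree as well, because the two operations act on disjoint tensor factors. For $j=i+1$, with $\delta=\sqrt2\,\eta$, the brackets differ by at most
$$
2\delta\|u_{m-1,i}\|\,\|u_{m,i+1}\|+2\delta\|u_{m,i}\|\,\|u_{m-1,i}\|+\delta^2\|u_{m-1,i}\|^2 .
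$$
So $|\Sigma-\langle R,L\rangle|\le(4\delta+\delta^2)\|u\|^2$. By Step~1,
$2\,{\rm Re}\langle R,L\rangle\ge-\frac12\|R-L\|^2\ge-2\eta^2\|u\|^2$. Hence, for $\eta\le3/40$,
$$
\|\nabla_\eps^*u\|^2\ge\big(1-8\sqrt2\,\eta-6\eta^2\big)\|u\|^2\ge\tfrac19\|u\|^2 .
$$

\emph{Step 3.} The operator $D=\nabla_\eps^*\nabla_\eps$ maps $\F_0\oplus\dots\oplus\F_k$ into $\F_0\oplus\dots\oplus\F_{k+1}$ with norm $O(k+1)$. So the finite vectors are analytic, and $D$ is essentially self-adjoint on them by Nelson's theorem. Step~2 says that $\|Df\|^2\ge\frac19\langle Df,f\rangle$ on this core. Therefore the spectrum of $\bar D$ does not meet $(0,\frac19)$.

Clearly $K_\eps\subset\ker D^*=\ker\bar D$. Conversely, any $f\in\ker\bar D$ is a limit of finite vectors whose gradients tend to $0$. Each component of $\nabla_\eps$ is continuous, so $f\in K_\eps$. This proves the theorem for finite vectors, and (\ref{dbound}) extends it to all $f$ with $\E(f)<\infty$.
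\end{proof}

\section{Parallel transport between the spaces $K_\eps$}

In this section all parameters lie in $[0,\eps_*]$. Put $C=3\sqrt{2\kappa}$, so that $C\eps_*<\frac12$.

\begin{lemma}\label{energy}
Let $\E(f)<\infty$. Then
\begin{equation}\label{en1}
\E(P_\eps f)\le\E(f)+\|f-P_\eps f\| .
\end{equation}
In particular the vectors with $\E<\infty$ are dense in $K_\eps$. If moreover $f\in K_{\eps'}$, then
\begin{equation}\label{en2}
\|f-P_\eps f\|\le C|\eps-\eps'|\,\E(f),\qquad\E(P_\eps f)\le(1+C|\eps-\eps'|)\,\E(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $h=P_\eps f$ and $r=f-h$. For a positive integer $l$ put $\Lambda_l=\min(\Lambda,l)$ and $\E_l(h)=\|\Lambda_l^{1/2}h\|$. Since $\nabla_\eps h=0$, the gradient of the finite vector $(\Lambda_l-l)h$ has the components $\eps d_jh_{m-1}$ for $m<l$, and its other components vanish. So Theorem~\ref{gap} gives
$$
\|(1-P_\eps)\Lambda_lh\|\le C\eps\,\E_l(h)\le\tfrac12\E_l(h).
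$$
As $r\perp K_\eps$, we get
$$
\E(f)^2\ge\E_l(f)^2\ge\E_l(h)^2-2|\langle r,\Lambda_lh\rangle|\ge\E_l(h)^2-\|r\|\,\E_l(h).
$$
Thus $\E_l(h)\le\E(f)+\|r\|$, and $l\to\infty$ gives (\ref{en1}). If $f\in K_{\eps'}$, then $\nabla_\eps f=(\eps'-\eps)df$. So (\ref{en2}) follows from Theorem~\ref{gap}, (\ref{dbound}) and (\ref{en1}).
\end{proof}

\begin{theorem}\label{transport}
Let $\eps,\eps'\in[0,\eps_*]$, $\eps_j=\eps+\frac jm(\eps'-\eps)$ and $U_m=P_{\eps_m}\cdots P_{\eps_1}P_{\eps_0}$. As $m\to\infty$ through powers of $2$, the maps $U_m:K_\eps\to K_{\eps'}$ and their adjoints converge strongly to a unitary $U$ and to its inverse.
\end{theorem}

This is Kato's parallel transport \cite{Ka}. Andruchow and Larotonda \cite{A-L} showed that it gives isomorphisms along smooth paths of conditional expectations, under an $L^2$-boundedness condition on the derivative of the path. Here the derivative is controlled only relative to $\Lambda^{1/2}$, and Lemma~\ref{energy} takes the place of that condition.

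\begin{proof}
Let $f\in K_\eps$ with $\E(f)=1$, and put $f^j=P_{\eps_j}\cdots P_{\eps_0}f$. By (\ref{en2}), $\E(f^j)\le(1+\frac1{2m})^m\le2$. Hence, by (\ref{en2}) again,
\begin{equation}\label{near}
{\rm dist}(f^j,K_\theta)\le1/m\qquad\mbox{for $\theta$ between $\eps_j$ and $\eps_{j+1}$}.
\end{equation}
In particular $\|f\|^2-\|U_mf\|^2=\sum_j\|f^j-f^{j+1}\|^2\le1/m$.

Let $m'=lm$, and let $h^0,\dots,h^{m'}$ be the corresponding vectors for $m'$. Since $h^{(j+1)l}\in K_{\eps_{j+1}}$,
$$
\langle f^{j+1},h^{(j+1)l}\rangle-\langle f^j,h^{jl}\rangle=\sum_{jl<i\le(j+1)l}\langle f^j,h^i-h^{i-1}\rangle .
$$
Each $h^i-h^{i-1}$ has norm at most $1/m'$ and is orthogonal to one of the spaces $K_\theta$ in (\ref{near}). So each term has modulus at most $1/(mm')$. Summing over $j$ we get $|\langle U_mf,U_{m'}f\rangle-\|f\|^2|\le1/m$, and so $\|U_mf-U_{m'}f\|^2\le2/m$.

By density, the contractions $U_m$ converge strongly to an isometry $U:K_\eps\to K_{\eps'}$. The adjoints $U_m^*$ are the products for the reversed path. So they converge strongly to an isometry too, and it must be $U^*$.
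\end{proof}

By (\ref{K}), $r^\Lambda K_\eps\subset K_{r\eps}$ for $0<r\le1$. We will need the following approximation property.

\begin{proposition}\label{dense}
If $0<\eps<\eps'\le\eps_*$, then $(\eps/\eps')^\Lambda K_{\eps'}$ is dense in $K_\eps$.
\end{proposition}

\begin{proof}
The adjoint of $(\eps/\eps')^\Lambda:K_{\eps'}\to K_\eps$ is $\Pi_{\eps',\eps}=P_{\eps'}(\eps/\eps')^\Lambda$. Hence $\Pi_{\eps'',\eps'}\Pi_{\eps',\eps}=\Pi_{\eps'',\eps}$. We have to show that $\Pi_{\eps',\eps}f\ne0$ for $0\ne f\in K_\eps$.

For $r<1$ we have $r^\Lambda f\in K_{r\eps}$ and $\E(r^\Lambda f)\le(1-r^2)^{-1/2}\|f\|$. For $r$ close to $1$ we have $C(\eps/r-r\eps)\le1-r^2$, and (\ref{en2}) gives
$$
\|r^\Lambda f-\Pi_{\eps/r,\eps}f\|\le(1-r^2)^{1/2}\|f\| .
$$
So $\Pi_{\eps/r,\eps}f$ is nonzero for $r$ close to $1$, and it has finite $\E$. Replacing $f$ by this vector, we may assume $\E(f)<\infty$.

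Now take $r=(\eps/\eps')^{1/m}$ and $\alpha=1-r^2=O(1/m)$. Put $f^0=f$ and $f^{j+1}=P_{\eps/r^{j+1}}\,r^\Lambda f^j$, so that $f^m=\Pi_{\eps',\eps}f$. Consider the quotient $\omega(h)=\|h\|^2/\E(h)^2$. Since $r^{2k}$ decreases in $k$, Chebyshev's sum inequality gives $\omega(r^\Lambda h)\ge\omega(h)$. By (\ref{en2}), if $\omega(f^j)>\alpha^2$, then $f^{j+1}\ne0$ and
$$
\omega(f^{j+1})\ge(1+\alpha)^{-2}\big(\omega(f^j)-\alpha^2\big).
$$
As $m\alpha$ is bounded and $m\alpha^2\to0$, for large $m$ induction gives
$\omega(f^j)\ge(1+\alpha)^{-2j}\omega(f)-j\alpha^2>\alpha^2$ for all $j\le m$. Thus $f^m\ne0$.
\end{proof}

\section{The main theorem}

\begin{theorem}[Main Theorem]\label{main}
Let $X_1,\dots,X_n$ be commuting self-adjoint variables with finite second moments and joint law $\mu$. Let $S_1,\dots,S_n$ be a standard semicircular system free from them. Suppose that $\eps>0$ and
$$
\eps^2\int\frac{d\mu(y)}{|x-y|^2}\le\frac1{400}\qquad\mbox{for $\mu$-almost all }x .
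$$
Then the algebra $N_\eps=W^*(X_1+\eps S_1,\dots,X_n+\eps S_n)$ has the following properties:
\begin{enumerate}
\item[(i)] $N_\eps$ is isomorphic to the free group factor $L(\FF_n)$;
\item[(ii)] $\|a-E_{N_\eps}(a)\|\le\frac14\|a\|$ for every $a\in L^2(W^*(X_1,\dots,X_n))$.
\end{enumerate}
\end{theorem}

The link with the previous sections is the following lemma.

\begin{mainlemma*}
If $\eps>0$ and $\eta=\eps\sqrt\kappa\le1/20$, then $L^2(N_\eps)=K_\eps$.
\end{mainlemma*}

\begin{proof}
By Proposition~\ref{incl} we only need $K_\eps\subset L^2(N_\eps)$. We replace $S$ by a circular system and bring the perturbed tuple to a normal form by a similarity. Then we show that the perturbed tuple determines this normal form.

\emph{Step 1: the circular perturbation.} Let $\tilde S_1,\dots,\tilde S_n$ be a standard semicircular system free from $M$. Put
$$
\hat M=M*W^*(\tilde S),\qquad Q=N_\eps*W^*(\tilde S),\qquad Z_j=Y_j+{\rm i}\eps\tilde S_j\in L^2(Q).
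$$
By freeness, $E_M(Q)=N_\eps$. The space $L^2(\hat M)$ is the Fock space of Section~2 with $\C^{2n}$ in place of $\C^n$.

Let $\B$ be the Banach algebra, under concatenation, of all $f\in\F$ with
$$
\|f\|_\B=\sum_{k\ge0}(k+1)2^{k/2}[f_k]<\infty .
$$
Let $J$ apply the map $v\mapsto(v,{\rm i}v)$ on every bond. By ($\beta$), $J:\B\to\hat M$ is a contraction. Since $(v,{\rm i}v)\cdot(v',{\rm i}v')=0$, all contraction terms in ($\beta$) vanish. So $J$ is a homomorphism. Also $E_MJ(f)=f$, and therefore
\begin{equation}\label{down}
f\in\B,\quad J(f)\in Q\quad\Longrightarrow\quad f\in N_\eps .
\end{equation}
The map $J$ is a form of Biane's free Segal--Bargmann transform \cite{Bi1}.

\emph{Step 2: the normal form.} We define recursively $g_k\in\F_k$, starting from $g_0=1$, and linear maps $W_k,T_k:\C^n\to(\C^n)^{\otimes k}$ depending on $(x_0,\dots,x_k)$, $k\ge1$:
\begin{gather*}
W_k(v)=v\odot g_{k-1}-\sum_{j=1}^{k-1}g_j\odot T_{k-j}(v),\\
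g_k=-\eps\,W_k\Big(\frac{x_0-x_k}{|x_0-x_k|^2}\Big),\qquad T_k(v)=W_k(v^\perp).
\end{gather*}
Here $v^\perp$ is the component of $v$ orthogonal to $x_0-x_k$. By construction
\begin{equation}\label{rec}
\big(v\cdot(x_0-x_k)\big)g_k+\eps\,v\odot g_{k-1}=\eps\sum_{j=0}^{k-1}g_j\odot T_{k-j}(v).
\end{equation}

Give a graph on $\{0,\dots,k\}$ the weight $\prod\eps|x_i-x_j|^{-1}$, the product being over its edges. Call a spanning forest \emph{admissible} if it has two components, one containing $0$ and the other containing $k$. Let
$$
s_0=1,\qquad s_k=s_{k-1}+\sum_{j=1}^{k-1}s_js_{k-j}.
$$
We claim that the pointwise operator norm $|W_k|$ is at most a sum of $s_k$ weights of admissible forests. If this holds for $k$, the same bound holds for $|T_k|$. Adding the edge $\{0,k\}$, we also see that $|g_k|\le\eps|W_k|/|x_0-x_k|$ is at most a sum of $s_k$ weights of spanning trees. The claim now follows by induction. Indeed, the isolated vertex $0$ together with a tree on $\{1,\dots,k\}$ is admissible, and so is a tree on $\{0,\dots,j\}$ glued to an admissible forest on $\{j,\dots,k\}$.

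The sums $\sigma_m=\sum_{k=1}^ms_k6^{-k}$ satisfy $\sigma_m\le\frac16(1+\sigma_{m-1})+\sigma_{m-1}^2$, hence $\sigma_m\le\frac13$. Since $s_1=1$, this gives $s_k\le6^{k-1}$ for $k\ge1$. We integrate the square of a weight leaf by leaf, keeping one vertex of each component fixed. Every edge contributes at most $\eta^2$. Thus
\begin{equation}\label{trees}
\Big[\frac{\eps|W_k|}{|x_0-x_k|}\Big]\le6^{k-1}\eta^k,\qquad
\mathop{\rm ess\,sup}_{x_0,x_k}\Big(\int|T_k|^2\prod_{0<i<k}d\mu(x_i)\Big)^{1/2}\le(6\eta)^{k-1}.
\end{equation}
Put
$$
\beta=\sum_{k\ge1}(k+1)2^{k/2}6^{k-1}\eta^k=\tfrac16\big((1-6\sqrt2\,\eta)^{-2}-1\big)<\tfrac12 .
$$
By (\ref{trees}), $g=\sum_kg_k$ and $t_i=\sum_kT_k(e_i)$ belong to $\B$, and $\|g-1\|_\B\le\beta$. So $g$ is invertible in $\B$. Let $\bg=J(g)$ and $\bt_i=J(t_i)$. Summing (\ref{rec}) over $k$ we obtain, in $L^2(\hat M)$,
\begin{equation}\label{normal}
Z_i\,\bg=\bg\,(X_i+\eps\bt_i).
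\end{equation}

\emph{Step 3: a Hardy type inequality.} For every $z\in\R^n$ there is $B_z\in\hat M$ with $\|B_z\|_\infty\le\beta$ such that, as affiliated operators,
\begin{equation}\label{hardy}
\eps\sum_i(X_i-z_i)\bt_i=\eps\sum_i\bt_i(X_i-z_i)=|X-z|\,B_z\,|X-z| .
\end{equation}
Indeed, $T_k(x_0-z)=T_k(x_k-z)$. The number $|(x_0-z)^\perp|\,|x_0-x_k|$ is twice the area of the triangle $x_0,x_k,z$, so it is at most $|x_0-z|\,|x_k-z|$. Hence
$$
\frac{\eps\,|T_k(x_0-z)|}{|x_0-z|\,|x_k-z|}\le\frac{\eps|W_k|}{|x_0-x_k|}.
$$
By (\ref{trees}), the strings $\eps T_k(x_0-z)/(|x_0-z||x_k-z|)$ form an element of $\B$ of norm at most $\beta$. Let $B_z$ be its image under $J$. By ($\alpha$), (\ref{hardy}) holds after compression by each projection $1_{\{|X|\le l\}}$, and therefore it holds.

\emph{Step 4: $\bg a\bg^{-1}\in Q$ for $a\in A$, and $\bg\bt_i\bg^{-1}\in Q$.} Consider the amalgamated free product $\hat M*_Q\hat M$, and denote by $y'$ and $y''$ the two copies of $y$ in it. Since $\|y'-y''\|^2=2\|y-E_Q(y)\|^2$, an element $y\in\hat M$ lies in $Q$ exactly when $y'=y''$.

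Put $w=(\bg')^{-1}\bg''$. From $Z_i'=Z_i''$ and (\ref{normal}) we get
\begin{equation}\label{delta}
\Delta_i:=X_i'w-wX_i''=\eps\,w\bt_i''-\eps\,\bt_i'w .
\end{equation}
We claim that
\begin{equation}\label{half}
\Big|\sum_i\tau(\Delta_i^*\,\eps\bt_i'w)\Big|\le\beta\sum_i\|\Delta_i\|^2,\qquad
\Big|\sum_i\tau(\Delta_i^*\,\eps w\bt_i'')\Big|\le\beta\sum_i\|\Delta_i\|^2 .
\end{equation}
Divide $\R^n$ into cubes of side $\theta$. Let $q_z$ be the spectral projection of $X''$ for the cube with centre $z$, and put $\Delta_i^\theta=\sum_z(X_i'-z_i)wq_z$. Then $\Delta_i^\theta\to\Delta_i$ in $L^2$ as $\theta\to0$. By (\ref{hardy}),
\begin{align*}
\Big|\sum_i\tau\big((\Delta_i^\theta)^*\eps\bt_i'w\big)\Big|
&=\Big|\sum_z\tau\big(q_zw^*|X'-z|\,B_z'\,|X'-z|wq_z\big)\Big|\\
&\le\beta\sum_z\big\||X'-z|wq_z\big\|^2=\beta\sum_i\|\Delta_i^\theta\|^2 .
\end{align*}
This gives the first inequality. For the second, use the spectral projections $p_z$ of $X'$, the approximation $\sum_zp_zw(z_i-X_i'')$ of $\Delta_i$, and the second expression in (\ref{hardy}).

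By (\ref{delta}) and (\ref{half}), $\sum\|\Delta_i\|^2\le2\beta\sum\|\Delta_i\|^2$. Since $2\beta<1$, all $\Delta_i$ vanish. So $\bt_i'w=w\bt_i''$, and $w$ intertwines the resolvents of $X_i'$ and $X_i''$. The latter implies $a'w=wa''$ for all $a\in A$. Now $y'w=wy''$ is the same as $(\bg y\bg^{-1})'=(\bg y\bg^{-1})''$, and Step~4 follows.

\emph{Step 5: conclusion.} For an elementary string $\phi=a_0\odot e_{i_1}\odot a_1\odot\dots\odot e_{i_m}\odot a_m$ put
$$
\phi(t)=a_0\odot t_{i_1}\odot a_1\odot\dots\odot t_{i_m}\odot a_m,\qquad V\phi=g\odot\phi(t)\odot g^{-1}.
$$
By Step~4 and (\ref{down}), $V\phi\in N_\eps$. The string $\phi(t)$ is a sum over $k_1,\dots,k_m\ge1$. Each term is obtained by applying $T_{k_1}\otimes\dots\otimes T_{k_m}$ to $\phi(x_0,x_{k_1},x_{k_1+k_2},\dots)$. This description is linear in $\phi$ and makes sense for every $\phi\in\F_m$. The second bound in (\ref{trees}) gives
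$$
\|\phi(t)\|\le(1-6\eta)^{-m}\|\phi\|\le(10/7)^m\|\phi\| .
$$
So $V$ extends to a map $\F_m\to L^2(N_\eps)$ of norm at most $\|g\|_\B\|g^{-1}\|_\B(10/7)^m$.

The projection $P_0$ acts pointwise, projecting each bond $j$ onto $(x_j-x_{j+1})^\perp$. Hence it preserves degrees and is multiplicative for $\odot$. We have $P_0g_1=0$ and $T_1(v)=P_0v$. For $k\ge2$ every term of $W_k$ contains some $g_j$ with $1\le j<k$. So by induction $P_0$ annihilates $W_k$, $g_k$ and $T_k$ for $k\ge2$. Thus $P_0g=P_0g^{-1}=1$ and $P_0t_i=P_0e_i$, which gives
$$
P_0V\phi=P_0\phi .
$$

Now let $f\in(2/3)^\Lambda K_{3\eps/2}$. Then $\|f_m\|=O((2/3)^m)$, and $\frac23\cdot\frac{10}7<1$. So the series $F=\sum_mVf_m$ converges in $L^2(N_\eps)$. The vector $h=f-F$ lies in $K_\eps$, and $P_0h=0$. If $h\ne0$, then by (\ref{K}) its lowest nonzero component lies in $K_0$, which contradicts $P_0h=0$. Hence $f=F\in L^2(N_\eps)$. Since $3\eps/2\le\eps_*$, such vectors $f$ are dense in $K_\eps$ by Proposition~\ref{dense}.
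\end{proof}

\begin{proof}[Proof of the Main Theorem]
By the Main Lemma and Proposition~\ref{zero}, $P_\theta$ is the conditional expectation onto $N_\theta$ for $0<\theta\le\eps$, and onto $N_\perp$ for $\theta=0$. Apply Theorem~\ref{transport} with $\eps'=0$. The maps $U_m:N_\eps\to N_\perp$ are unital, completely positive and trace preserving. So is their pointwise $L^2$-limit $U$.

For $y\in N_\eps$ we have $U(y^*y)-U(y)^*U(y)\ge0$. The trace of this element is $\|y\|^2-\|Uy\|^2=0$, so the element vanishes. By polarization, $U$ is a $*$-homomorphism. In the same way $U^{-1}=\lim U_m^*$ maps $N_\perp$ into $N_\eps$. Hence $N_\eps\cong N_\perp\cong L(\FF_n)$, which is (i).

If $a\in L^2(A)=\F_0$, then $a\in K_0$ and $\E(a)=\|a\|$. So (\ref{en2}) gives $\|a-P_\eps a\|\le\frac{3\sqrt2}{20}\|a\|$, which implies (ii).
\end{proof}

\section{The algebras $\Gamma_b(\HH)$}

From (\ref{gauss}) and the Main Theorem we get our result on Problem~6 of \cite{B-B}.

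\begin{corollary}\label{cor}
If $n\ge3$ and $400/(n+398)\le b<1$, then $\Gamma_b(\R^n)\cong L(\FF_n)$. In particular, for $b,b'\in(0,1)$ we have $\Gamma_b(\R^n)\cong\Gamma_{b'}(\R^n)$ as soon as $n\ge400/\min(b,b')$.
\end{corollary}

\begin{remark}
The proof does not use the recent theorem that all free group factors are isomorphic \cite{O,Sh2}. By that theorem, the algebras in Corollary~\ref{cor} do not depend on $n$ either.
\end{remark}

The next proposition is elementary and holds for all $0<b<1$. Its first part answers Problem~5 of \cite{B-B}. For bounded variables, factoriality of such perturbations is contained in \cite{Da}.

\begin{proposition}
Let $0<b<1$.
\begin{enumerate}
\item[(i)] If $2\le n<\infty$, then $\Gamma_b(\R^n)$ is a ${\rm II}_1$ factor.
\item[(ii)] If $\HH$ is separable and infinite dimensional, then $\Gamma_b(\HH)\cong L(\FF_\infty)$.
\end{enumerate}
\end{proposition}

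\begin{proof}
(i) In a tracial free product $M_1*M_2$, the commutant of a diffuse subalgebra of $M_1$ lies in $M_1$ \cite[Theorem 1.1]{I-P-P}. The law of $Y_i$ has a density \cite{Bi2}. So an element of $M$ commuting with $Y_1$ and $Y_2$ lies in $W^*(A,S_1)\cap W^*(A,S_2)=A$. Then it commutes with $S_1$, so it lies in $A\cap W^*(S_1)=\C$. Thus $\Gamma_b(\R^n)$ is a diffuse finite factor.

(ii) Choose an orthonormal basis of $\HH$ and write $Y_j=X_j+\eps S_j$, $j\ge1$, as before. For $j\ne i$,
$$
Y_jY_iY_j=X_j^2X_i+\eps X_jS_iX_j+\eps S_jY_iX_j+\eps X_jY_iS_j+\eps^2S_jY_iS_j .
$$
As $j$ varies, each of the last four terms forms a bounded orthogonal sequence in $L^2$. By the law of large numbers, the averages of $Y_jY_iY_j$ over $j$ tend to $X_i$ in $L^2$. So all $X_i$ and $S_i$ are affiliated with $\Gamma_b(\HH)$. Hence $\Gamma_b(\HH)=W^*(X)*W^*(S)\cong L(\FF_\infty)$.
\end{proof}

Finally we show that, for part (ii) of the Main Theorem, the hypothesis is optimal up to the value of the constant.

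\begin{proposition}\label{sharp}
Let $\mu$ have no atoms, and let $1<\eps^2\kappa\le\infty$. Then there is a set $\Omega$ with $\mu(\Omega)>0$ such that $E_{N_\eps}$ is a Hilbert--Schmidt operator on $L^2(\Omega,\mu)$. In particular, no inequality $\|a-E_{N_\eps}(a)\|\le c\|a\|$ with $c<1$ holds on $L^2(A)$.
\end{proposition}

\begin{proof}
By monotone convergence there are $\sigma>0$ and a set $\Omega$ of positive measure on which
$$
\lambda(x):=\int\frac{d\mu(y)}{|x-y|^2+\sigma}\ge\frac{1+\sigma}{\eps^2}.
$$
For $x\in\Omega$ let $p_x(y)=\lambda(x)^{-1}(|x-y|^2+\sigma)^{-1}$. This is a probability density bounded by $\eps^2/\sigma$, and $\int p_x(y)^2|x-y|^2d\mu(y)\le1/\lambda(x)$. So the function
$$
\Psi_k^x(y_0,\dots,y_{k-1})=\bigotimes_{j<k}\eps^{-1}p_x(y_j)(x-y_j)
$$
has $L^2$-norm at most $(1+\sigma)^{-k/2}$. For $f\in K_\eps$, (\ref{K}) reads
$$
f_k(y_0,\dots,y_{k-1},x)=f_k(y_0,\dots,y_k)+\eps^{-1}(x-y_k)\cdot f_{k+1}(y_0,\dots,y_k,x).
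$$
Averaging over $y_k$ with the density $p_x$ and iterating, we get
$$
f_0(x)=\sum_{k<m}\int p_x(y_k)\,\Psi_k^x\cdot f_k(y_0,\dots,y_k)+\int\Psi_m^x\cdot f_m(y_0,\dots,y_{m-1},x),
$$
the integrals being over the variables $y_j$. The last term tends to $0$ in $L^2(\Omega,\mu)$. Hence $f_0(x)=\langle f,\Phi_x\rangle$ on $\Omega$, for a bounded measurable family $\Phi_x\in\F$. So the map $f\mapsto f_0|_\Omega$ is Hilbert--Schmidt on $K_\eps$. By Proposition~\ref{incl} we may restrict it to $L^2(N_\eps)$, and the adjoint of this restriction is $E_{N_\eps}$ on $L^2(\Omega,\mu)$.
\end{proof}

Thus, for $n\ge3$, $\Gamma_b(\R^n)$ nearly contains the classical Gaussian algebra, in the sense of Theorem~\ref{main}(ii), when $400/(n+398)\le b<1$. It does not when $0<b<1/(n-1)$.

\section{Some questions and problems}

\noindent{\bf Problem 1.} Is $\Gamma_b(\R^n)$ a free group factor for $n\ge3$ and $0<b<400/(n+398)$? Proposition~\ref{sharp} shows that its position inside $M$ changes at $b$ of order $1/n$, but this does not exclude an isomorphism.\\

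\noindent{\bf Problem 2.} Is $\Gamma_b(\R^2)$ a free group factor for $0<b<1$? Here $\kappa=\infty$, and the Main Theorem does not apply for any $b$.\\

\noindent{\bf Problem 3.} Does the Main Theorem extend to noncommuting tuples generating a hyperfinite algebra, with $|x-y|^2$ replaced by $\sum_i(X_i\otimes1-1\otimes X_i)^2$?

\end{document}
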